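\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\Nat}{\mathtt{Nat}}
\newcommand{\DS}{\mathtt{DS}}

\title{The Number of Labels in Agnostic Multiclass Classification:\\
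Three Exponentials Separate the Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the work of Cohen et al.\ (2025) and Pabbaraju (2026), agnostic multiclass learning has sample complexity $\DS/\eps+\Nat/\eps^2$ up to logarithmic factors, where $\DS$ and $\Nat$ are the DS and Natarajan dimensions. The first term matters only when $\DS$ is much larger than $\Nat$. For the known classes with this property, the available bounds on the number of labels are towers of exponentials. This left open whether, with $K$ labels, the first term could be replaced by $\Nat\cdot\log^* K/\eps$.

We show that it cannot. For every $d$ we construct an explicit class with Natarajan dimension $1$, DS dimension $d$, and a number of labels that is only triply exponential in $d$. Consequently, the worst-case sample complexity with $K$ labels is at least of order
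\[
\frac{\Nat\cdot\log\log\log K}{\eps}+\frac{\Nat}{\eps^2}.
\]
The construction uses no geometric group theory. Hypotheses are indexed by words, and a label records the parities of the numbers of occurrences of certain colored trees in the word. The same method gives hyperbolic right-angled Coxeter groups with $n$ generators and virtual cohomological dimension $\Omega(\log\log\log n)$. It also gives quadratic monomial ideals in $n$ variables with regularity $\Omega(\log\log\log n)$ and linear syzygies for any fixed number of steps. In both settings the previous size bounds were of tower type.
\end{abstract}

\section{Introduction}

The cost of multiclass learning depends on two combinatorial parameters of the hypothesis class $\cH\subseteq\Y^\X$. The \emph{Natarajan dimension}~\cite{Nat89} is the size of the largest set of points on which $\cH$ contains a Boolean cube. The \emph{DS dimension}~\cite{DS14} is the size of the largest set on which $\cH$ contains a \emph{pseudo-cube}: a finite nonempty set of labelings in which the label of any one point can always be changed while the others are kept.

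Cohen, Erez, Hanneke, Koren, Mansour, Moran and Zhang~\cite{CEH+25} identified the role of each parameter. Their theorem, combined with the optimal realizable bound of Pabbaraju~\cite{Pab26}, gives the agnostic sample complexity
\begin{equation}\label{eq:two-terms}
\widetilde\Theta\left(\frac{\DS}{\eps}+\frac{\Nat+\log(1/\delta)}{\eps^2}\right).
\end{equation}
Their algorithm first learns a list of $T$ candidate labels for each point. It then learns a classifier within this list from $\widetilde O(\Nat\cdot\log T/\eps^2)$ examples.

As a function of the two dimensions, \eqref{eq:two-terms} leaves room only for logarithmic improvements. It does not say, however, for which problems two dimensions are needed. The first term exceeds the second only if $\DS>\Nat/\eps$, and such a gap requires a large label space: with $K$ labels, $\DS=O(\Nat\cdot\log K)$~\cite{BCHL95,DS14}. This leads to the following question.
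\begin{center}
\emph{How many labels does it take for the DS term to dominate?}
\end{center}
The question also arises inside the algorithm. A list of size $T$ is a label space of size $T$, so the answer limits how far the dependence on $T$ in the last stage can be reduced.

Brukhim, Carmon, Dinur, Moran and Yehudayoff~\cite{BCD+22} proved that the two dimensions can be arbitrarily far apart. They translated the problem into one about simplicial complexes, and then applied the hyperbolic pseudomanifolds of Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS03}. That construction and its relatives~\cite{JS06,Ott12,Osa13,CKV19} raise the dimension one step at a time, and each step passes to a new finite group built from the whole previous object. To our knowledge, the only size bounds they provide are towers of exponentials whose height grows with the dimension. The ratio $\DS/\Nat$ that they certify is therefore at most of order $\log^*K$. It remained possible that the first term of~\eqref{eq:two-terms} is always $O(\Nat\cdot\log^*K/\eps)$.

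\paragraph{Main Result.}
We replace the tower by three exponentials.

\begin{theorem}[Main]\label{thm:informal}
For every $d\ge2$ there is a class with Natarajan dimension $1$, DS dimension $d$, and at most
\[
2^{2^{2^{d+1}}}
\]
labels. Consequently, for every sufficiently large $K$ and every value $\Nat\ge1$, some class with $K$ labels and Natarajan dimension $\Nat$ has agnostic sample complexity
\[
\Omega\left(\frac{\Nat\cdot\log\log\log K}{\eps}+\frac{\Nat+\log(1/\delta)}{\eps^2}\right).
\]
Theorem~\ref{thm:main} gives the precise statement.
\end{theorem}

Thus the DS term of~\eqref{eq:two-terms} can dominate as soon as $K$ is triply exponential in $1/\eps$. Likewise, the factor $\log T$ in the list-bounded stage of~\cite{CEH+25} cannot be lowered to $o(\log\log\log T)$ by any learner. We do not determine the optimal dependence on $K$, which may be larger than $\log\log\log K$.

\subsection{Technical Overview}

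We seek a pseudo-cube on the points $1,\dots,d$ with no \emph{square}, meaning no two points on which all four combinations of two pairs of labels occur.

For a single pair of points $i,j$ there is a familiar device (see, e.g.,~\cite{LW01}). Suppose that the label of $i$ contains bits $a,\alpha$, that the label of $j$ contains bits $b,\beta$, and that every hypothesis satisfies
\begin{equation}\label{eq:incidence}
\alpha+\beta=ab \pmod 2.
\end{equation}
Summing over the four corners shows that no square can vary both $a$ and $b$. The difficulty is that $\alpha$ and $\beta$ are new bits. Once there is a third point, they form new squares, which require new bits in turn. The task is to make this process stop. We do so in three steps.

\begin{itemize}
\item[(i)] \emph{Bits are rooted trees.} We index hypotheses by words over $[d]$. A tree whose nodes are colored by $[d]$, together with a root, defines one bit: the parity of the number of ways to place the tree in the word with each node before its parent. The bit belongs to the label of the root's color. Appending the letter $j$ changes only the label of $j$, so we obtain a pseudo-cube. If $a,b$ are the bits of two trees, and we join their roots by an edge, then the two ends of that edge give bits $\alpha,\beta$ satisfying~\eqref{eq:incidence}.

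\item[(ii)] \emph{A label controls every tree containing its color.} Equation~\eqref{eq:incidence} allows us to move the root across an edge. It follows that if the label of $i$ is zero, then every tree containing the color $i$ has bit zero, wherever its root is. The class is also a group, so one corner of any square can be translated to zero. The two sides of the square are then witnessed by a tree rooted at color $i$ that avoids $j$, and a tree rooted at color $j$ that avoids $i$.

\item[(iii)] \emph{Every necessary join gains a color.} By (ii), we only need to join two trees when each root has a color missing from the other tree. Such a join has more colors than either part. The process therefore stops after $d-1$ rounds. Each round roughly squares the number of trees, so a label has doubly exponentially many bits.
\end{itemize}

\subsection{Connections to other results}

The two-term behavior in~\eqref{eq:two-terms} has since been studied for optimistic rates~\cite{LHJG26}, transductive learning~\cite{Dew26}, and list learning~\cite{Pab26}. Those works bound the risk in terms of the dimensions. Our concern is which values of the dimensions a given label space permits.

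The same size problem is known in geometric group theory and commutative algebra. There one seeks high-dimensional flag complexes with nonzero top homology and no short induced cycles. Such complexes exist in every dimension~\cite{JS03,JS06}. Constantinescu, Kahle and Varbaro~\cite{CKV19} proved that their number of vertices must be at least doubly exponential in the dimension. Building on Osajda~\cite{Osa13}, they also constructed monomial ideals with linear syzygies and large regularity, with a tower-type bound on the number of variables. Theorem~\ref{thm:complex} gives complexes of triply exponential size, which is within one exponential of their lower bound.

Several of our ingredients are classical. The first identity of Lemma~\ref{lem:identities} is Butcher's composition law for rooted trees~\cite{But72}. The second is the relation that characterizes symplectic B-series~\cite{CS94}. Related tree invariants of words appear in the work of Monroe and Sinha~\cite{MS22}. The correspondence between classes and colored complexes is from~\cite{BCD+22}, and the use of retractions that delete a generator, in Appendix~\ref{sec:complex}, goes back to~\cite{JS03,JS06}. Our contribution is to truncate these invariants according to the colors of subtrees, and to show that the truncated group has no squares.

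\subsection{Organization}

Section~\ref{sec:prelim} defines the learning model, the dimensions, and colored trees. Section~\ref{sec:main} states the results formally. Sections~\ref{sec:cube}--\ref{sec:trees} carry out the three steps above, and Section~\ref{sec:proof} derives the sample complexity bounds. Appendix~\ref{sec:example} works through $d=2$ and $d=3$. Appendix~\ref{sec:complex} proves the results on complexes, groups and ideals.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Logarithms are to base $2$, and $\exp_3(t):=2^{2^{2^t}}$. We write $[d]=\{1,\dots,d\}$, and $[d]^*$ for the set of finite words over $[d]$. The empty word is $\varnothing$, and $ww'$ is the concatenation of $w$ and $w'$.

\subsection{Multiclass PAC learning}

For a distribution $P$ on $\X\times\Y$ and a classifier $h$, let $\er_P(h):=P(\{(x,y):h(x)\ne y\})$. A learner is a possibly randomized map from samples to classifiers. Its output need not belong to $\cH$.

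\begin{definition}[Sample complexity]
The \textbf{agnostic sample complexity} $\M^\AG_\cH(\eps,\delta)$ is the least $n$ such that some learner, given $n$ independent examples from any $P$, returns with probability at least $1-\delta$ a classifier $\hat h$ with $\er_P(\hat h)\le\inf_{h\in\cH}\er_P(h)+\eps$. The \textbf{realizable sample complexity} $\M^\RE_\cH(\eps,\delta)$ requires this only when the infimum is zero.
\end{definition}

\subsection{Dimensions of hypothesis classes}

For distinct points $x_1,\dots,x_d$, write $\cH|_{x_1,\dots,x_d}:=\{(h(x_1),\dots,h(x_d)):h\in\cH\}$.

\begin{definition}[Natarajan dimension, \cite{Nat89}]
$\Nat(\cH)$ is the largest $d$ for which some $\cH|_{x_1,\dots,x_d}$ contains a product of $d$ two-element sets.
\end{definition}

\begin{definition}[DS dimension, \cite{DS14,BCD+22}]
A finite nonempty set $B\subseteq\Y^d$ is a \textbf{pseudo-cube} if, for every $h\in B$ and $j\in[d]$, some member of $B$ differs from $h$ exactly in coordinate $j$. $\DS(\cH)$ is the largest $d$ for which some $\cH|_{x_1,\dots,x_d}$ contains a pseudo-cube.
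\end{definition}

The following known bounds are the only results from learning theory that our proofs use.

\begin{theorem}[{\cite{DS14,DSBS15,HMZ24}; see also \cite[Theorem 3.1]{CEH+25}}]\label{thm:known}
There is an absolute constant $c_0>0$ such that, for every class with $\Nat(\cH)\ge1$ and $2\le\DS(\cH)<\infty$, and all $\eps,\delta\in(0,c_0)$,
\[
\M^\RE_\cH(\eps,\delta)\ge c_0\frac{\DS(\cH)}{\eps},
\qquad
\M^\AG_\cH(\eps,\delta)\ge c_0\left(\frac{\DS(\cH)}{\eps}+\frac{\Nat(\cH)+\log(1/\delta)}{\eps^2}\right).
\]
\end{theorem}

\subsection{Colored trees}

Fix $d\ge2$. A \emph{colored tree} is a finite nonempty tree in which each node $u$ has a color $c(u)\in[d]$, and adjacent nodes have different colors. A \emph{subtree} is any nonempty connected subgraph. A tree \emph{avoids} $i$ if none of its nodes has color $i$. A \emph{rooted tree} is a pair $(T,v)$, where $v$ is a node of $T$. Trees are identified up to isomorphisms that preserve the colors, and the root if there is one.

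\begin{definition}[Hereditary family]
A finite family $\T$ of unrooted colored trees is \textbf{hereditary} if it contains the $d$ one-node trees and every subtree of each of its members. For such a family, let
\[
\cR_j:=\{(T,v):T\in\T,\ c(v)=j\},\qquad j\in[d].
\]
\end{definition}

\begin{definition}[Occurrence]
An \textbf{occurrence} of $(T,v)$ in a word $w$ of length $n$ is a map $f$ from the nodes of $T$ to $[n]$ such that
\begin{itemize}
\item the letter of $w$ at position $f(u)$ is $c(u)$, for every node $u$;
\item $f(u)<f(u')$ whenever $u'$ is the parent of $u$.
\end{itemize}
The map need not be injective. We write $N_w(T,v)\in\F_2$ for the number of occurrences modulo $2$.
\end{definition}

\section{Main results}\label{sec:main}

We now state the separation and its consequence for learning.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a pseudo-cube of dimension $d$ and Natarajan dimension $1$ with at most $\exp_3(d+1)$ hypotheses and at most $\exp_3(d+1)$ labels.

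Moreover, for all integers $K\ge\exp_3(3)$ and $d_N\ge1$, there is a finite class $\cH$ with label space $[K]$ such that
\[
\Nat(\cH)=d_N,\qquad \DS(\cH)=d_N\bigl(\lfloor\log\log\log K\rfloor-1\bigr).
\]
For an absolute constant $c_1>0$ and all $\eps,\delta\in(0,c_1)$, this class satisfies
\begin{align}
\M^\RE_\cH(\eps,\delta)&\ge c_1\,\frac{d_N\log\log\log K}{\eps},\label{eq:re}\\
\M^\AG_\cH(\eps,\delta)&\ge c_1\left(\frac{d_N\log\log\log K}{\eps}+\frac{d_N+\log(1/\delta)}{\eps^2}\right).\label{eq:ag}
\end{align}
\end{theorem}

A larger family of trees excludes longer cycles as well. A simplicial complex is \emph{flag} if every set of pairwise adjacent vertices is a face. A pure complex is a \emph{pseudomanifold} if every face of codimension one lies in exactly two facets, and the facets are connected through these faces.

\begin{theorem}\label{thm:complex}
For all integers $d\ge2$ and $L\ge4$, there is an orientable flag pseudomanifold of dimension $d-1$ that has no induced cycle of length $4,\dots,L$ and has at most $2^{(4d)^{L^{d-1}}}$ vertices.
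\end{theorem}

\begin{corollary}\label{cor:algebra}
Fix an integer $p\ge2$ and a field. For all sufficiently large $n$, there exist
\begin{enumerate}[label=(\alph*)]
\item a word-hyperbolic right-angled Coxeter group with at most $n$ generators and virtual cohomological dimension at least $(\tfrac12-o(1))\log\log\log n$;
\item an ideal generated by squarefree quadratic monomials in at most $n$ variables, with linear syzygies for the first $p-1$ steps, whose quotient ring has Castelnuovo--Mumford regularity at least $(1-o(1))\log\log\log n/\log(p+2)$.
\end{enumerate}
\end{corollary}

The rest of this section proves Theorem~\ref{thm:main}. Theorem~\ref{thm:complex} and Corollary~\ref{cor:algebra} use the same lemmas and are proved in Appendix~\ref{sec:complex}.

\subsection{Constructing a pseudo-cube from trees}\label{sec:cube}

Let $\T$ be a hereditary family. Each word $w\in[d]^*$ defines a hypothesis $h_w$ on the domain $[d]$ by
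\[
h_w(j):=\bigl(N_w(T,v)\bigr)_{(T,v)\in\cR_j}\in\F_2^{\cR_j}.
\]
Our class is $\cH_\T:=\{h_w:w\in[d]^*\}$. It is finite because $\T$ is. All labels of $h_\varnothing$ are zero.

We begin with two counting identities. For a subtree $S$ of $T$, let $\mathcal C(T,S)$ be the collection of connected components of $T-S$, each rooted at its unique node adjacent to $S$. In the sums and products below, different node sets give different terms even when they are isomorphic.

\begin{lemma}\label{lem:identities}
For all words $w,w'$ and every rooted tree $(T,v)$,
\begin{equation}\label{eq:concat}
N_{ww'}(T,v)=N_w(T,v)+\sum_{S\ni v}N_{w'}(S,v)\prod_{(C,u)\in\mathcal C(T,S)}N_w(C,u),
\end{equation}
where $S$ ranges over the subtrees of $T$ containing $v$. If deleting an edge $uv$ of $T$ leaves the components $T_u\ni u$ and $T_v\ni v$, then
\begin{equation}\label{eq:reroot}
N_w(T,u)+N_w(T,v)=N_w(T_u,u)\,N_w(T_v,v).
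\end{equation}
\end{lemma}

\begin{proof}
In an occurrence of $(T,v)$ in $ww'$, the set of nodes sent into $w'$ is closed under taking parents. It is therefore either empty or a subtree $S$ containing $v$. The empty set contributes $N_w(T,v)$. For a given $S$, an occurrence consists of an occurrence of $(S,v)$ in $w'$ and an occurrence in $w$ of each member of $\mathcal C(T,S)$. The order conditions between these pieces hold automatically. This proves~\eqref{eq:concat}.

For~\eqref{eq:reroot}, combine an occurrence of $(T_u,u)$ and an occurrence of $(T_v,v)$ into one map $f$. Since $c(u)\ne c(v)$, we have $f(u)\ne f(v)$. The maps with $f(u)>f(v)$ are exactly the occurrences of $(T,u)$, and those with $f(u)<f(v)$ are exactly the occurrences of $(T,v)$.
\end{proof}

\begin{lemma}\label{lem:group}
For every hereditary family $\T$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\cH_\T$ is a pseudo-cube of dimension $d$.
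\item The rule $h_wh_{w'}:=h_{ww'}$ makes $\cH_\T$ a group with identity $h_\varnothing$. Each one-letter word gives an involution.
\item For all $g,h,h'\in\cH_\T$ and $j\in[d]$, we have $h(j)=h'(j)$ if and only if $(gh)(j)=(gh')(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Append the letter $j$ to $w$. If the root of a tree has color $i\ne j$, then every occurrence in $wj$ sends the root, and hence the whole tree, into $w$. So $h_{wj}(i)=h_w(i)$. The bit of the one-node tree of color $j$ flips, so $h_{wj}(j)\ne h_w(j)$.

(b) If $T\in\T$, then every tree in~\eqref{eq:concat} belongs to $\T$. Hence $h_{ww'}$ is determined by $h_w$ and $h_{w'}$. The product is thus well defined and associative, with identity $h_\varnothing$. A tree with more than one node has at least two colors, so it does not occur in the word $jj$. A one-node tree occurs there zero or two times. Therefore $h_{jj}=h_\varnothing$, and reversing a word gives an inverse.

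(c) Let $c(v)=j$. The right side of~\eqref{eq:concat} depends on $w'$ only through the bits $N_{w'}(S,v)$, all of which belong to $h_{w'}(j)$. So $(gh)(j)$ is determined by $g$ and $h(j)$. This gives one implication, and multiplying by $g^{-1}$ gives the other.
\end{proof}

\subsection{Excluding squares}\label{sec:squares}

The label of $i$ lists only trees whose root has color $i$. When it is zero, it nevertheless determines the bit of every tree in which $i$ appears.

\begin{lemma}\label{lem:vanish}
Let $\T$ be hereditary, and suppose that $h_w(i)=0$. Then $N_w(T,v)=0$ for every $T\in\T$ containing the color $i$ and every node $v$ of $T$.
\end{lemma}

\begin{proof}
We use induction on the number of nodes of $T$. For any edge $uv$, at least one of $T_u,T_v$ contains the color $i$. That tree is a smaller member of $\T$, so the right side of~\eqref{eq:reroot} is zero by induction. Thus $N_w(T,u)=N_w(T,v)$. Since $T$ is connected, its bit is the same at all roots; for a one-node tree this is trivial. At a root of color $i$, the bit is a coordinate of $h_w(i)$ and so is zero.
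\end{proof}

The lemma tells us which equations of the form~\eqref{eq:incidence} are needed.

\begin{definition}[Private join]
Let $(A,u)$ and $(B,v)$ be rooted colored trees such that $A$ avoids $c(v)$ and $B$ avoids $c(u)$. Their \textbf{private join} is the colored tree obtained from disjoint copies of $A$ and $B$ by adding the edge $uv$.
\end{definition}

\begin{proposition}\label{prop:nat}
If a hereditary family $\T$ is closed under private joins, then $\Nat(\cH_\T)=1$.
\end{proposition}

\begin{proof}
The dimension is at least $1$ by Lemma~\ref{lem:group}(a). Suppose it is at least $2$. Then there are points $i\ne j$, labels $y_0\ne y_1$ and $z_0\ne z_1$, and hypotheses $h^{st}\in\cH_\T$ with
\[
h^{st}(i)=y_s,\qquad h^{st}(j)=z_t,\qquad s,t\in\{0,1\}.
\]
Multiply all four on the left by the inverse of $h^{00}$. By Lemma~\ref{lem:group}(c), this preserves equalities and inequalities between labels. We may therefore assume that $y_0=0$ and $z_0=0$.

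Since $y_1\ne0$, some $(A,u)\in\cR_i$ has $y_1(A,u)=1$. The hypothesis $h^{10}$ has this bit equal to $1$, and its label at $j$ is zero. By Lemma~\ref{lem:vanish}, $A$ avoids $j$. In the same way, $h^{01}$ gives $(B,v)\in\cR_j$ such that $z_1(B,v)=1$ and $B$ avoids $i$.

The private join $T$ of $(A,u)$ and $(B,v)$ belongs to $\T$. Applying~\eqref{eq:reroot} to $h^{st}$ gives
\[
y_s(T,u)+z_t(T,v)=y_s(A,u)\,z_t(B,v)=st.
\]
Now sum over $s,t\in\{0,1\}$ in $\F_2$. Every term on the left appears twice, so the left sides sum to $0$. The right sides sum to $1$, a contradiction.
\end{proof}

\subsection{Counting the trees}\label{sec:trees}

Let $\G_d$ be the smallest family of colored trees that contains the $d$ one-node trees and is closed under private joins.

\begin{proposition}\label{prop:count}
The family $\G_d$ is hereditary, and it has at most $2^{3\cdot2^{d-1}-d-2}$ rooted trees.
\end{proposition}

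\begin{proof}
We first prove closure under subtrees, by induction on the number of nodes. Let $T$ be the private join of $(A,u)$ and $(B,v)$, with $A,B\in\G_d$, and let $S$ be a subtree of $T$. If $S$ lies in $A$ or in $B$, the induction hypothesis applies. Otherwise $S$ contains the edge $uv$. It is then the private join of $(S\cap A,u)$ and $(S\cap B,v)$, both of which belong to $\G_d$ by induction.

Each part of a private join has strictly fewer colors than the join. Hence a member of $\G_d$ with $m$ colors has at most $2^{m-1}$ nodes. In particular, $\G_d$ is finite.

Let $r_m$ be the number of rooted trees of $\G_d$ whose colors lie in a given $m$-element set. By symmetry, this number does not depend on the set, and each root color accounts for $r_m/m$ of these trees. We have $r_1=1$. For $m\ge2$, an unrooted tree with more than one node is specified by a pair $\{i,j\}$, a tree rooted at color $i$ that avoids $j$, and a tree rooted at color $j$ that avoids $i$. The number of choices is
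\[
\binom m2\left(\frac{r_{m-1}}{m-1}\right)^2\le r_{m-1}^2.
\]
Each such tree has at most $2^{m-1}$ possible roots, so
\[
r_m\le m+2^{m-1}r_{m-1}^2\le 2^m r_{m-1}^2.
\]
The numbers $a_m:=\log r_m+m+2$ therefore satisfy $a_1=3$ and $a_m\le2a_{m-1}$. It follows that $a_d\le3\cdot2^{d-1}$.
\end{proof}

\subsection{The class and proof of the lower bound}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B_d:=\cH_{\G_d}$. It is a pseudo-cube of dimension $d$ by Lemma~\ref{lem:group}, and it has Natarajan dimension $1$ by Proposition~\ref{prop:nat}. By Proposition~\ref{prop:count}, all labels of a hypothesis together consist of at most $2^{2^{d+1}}$ bits. So both the number of hypotheses and the number of labels at each point are at most $\exp_3(d+1)$. Renaming the labels separately at each point changes neither dimension, so we may use one label set of this size for all points.

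Given $K\ge\exp_3(3)$, let $d:=\lfloor\log\log\log K\rfloor-1\ge2$. Then $\exp_3(d+1)\le K$, and we may regard $B_d$ as a subset of $[K]^d$. Let the domain consist of $d_N$ disjoint blocks of $d$ points. Let $\cH$ contain all functions whose restriction to each block belongs to $B_d$.

A product of pseudo-cubes is a pseudo-cube, so $\DS(\cH)$ equals the domain size $d_Nd$. A set of points on which $\cH$ contains a Boolean cube has at most one point in each block, because $\Nat(B_d)=1$. Any choice of one point per block gives such a set. Hence $\Nat(\cH)=d_N$.

Finally, $\log\log\log K<d+2\le2d$. Theorem~\ref{thm:known} now gives~\eqref{eq:re} and~\eqref{eq:ag} with $c_1=c_0/2$.
\end{proof}

We record what the theorem means for the results of~\cite{CEH+25}. Their \emph{list-bounded learning} problem (Subproblem~3) provides classifiers $h_1,\dots,h_T$ and a sample. The learner must predict within $\{h_1(x),\dots,h_T(x)\}$ at each $x$. For each $h\in\cH$, with probability at least $1-\delta$, its accuracy must be at least
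\[
P\bigl(\{(x,y):h(x)=y\in\{h_1(x),\dots,h_T(x)\}\}\bigr)-\eps.
\]

\begin{corollary}\label{cor:source}
Let $d_N\ge1$ and $\eps,\delta\in(0,c_1)$.
\begin{enumerate}[label=(\alph*)]
\item For every $A\ge1$, there is a class with $\Nat=d_N$ and at most $\exp_3(\lceil A/\eps\rceil+1)$ labels for which $\DS/\eps\ge A\cdot\Nat/\eps^2$.
\item For every $T\ge\exp_3(3)$, list-bounded learning with $T$ classifiers and Natarajan dimension $d_N$ requires at least $c_1d_N(\log\log\log T)/\eps$ examples in the worst case.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $K=\exp_3(\lceil A/\eps\rceil+1)$. For (b), apply it with $K=T$, and let the list consist of the $T$ constant classifiers. The problem is then ordinary agnostic learning of a finite class.
\end{proof}

\appendix

\section{The construction in low dimensions: an example}\label{sec:example}

For $d=2$, the family $\G_2$ consists of two single nodes and one edge. Thus $h_w(1)=(a,\alpha)$ and $h_w(2)=(b,\beta)$. Here $a$ and $b$ count the letters $1$ and $2$ in $w$, while $\alpha$ and $\beta$ count the subsequences $21$ and $12$, all modulo $2$. Identity~\eqref{eq:reroot} is exactly~\eqref{eq:incidence}. Its eight solutions are attained by the eight prefixes of $1212121$, and they form a cycle of length eight on the labels.

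For $d=3$, nodes and edges alone are not enough. With only these trees, the four words
\[
\varnothing,\qquad 1313,\qquad 2323,\qquad 13132323
\]
form a square on the points $1$ and $2$. The only bit that varies in the label of $1$ counts the subsequence $31$. The only bit that varies in the label of $2$ counts the subsequence $32$.

The private join of these two edges is the path with colors $3,1,2,3$. Root it at its node of color $2$. Its bit is $0$ on $2323$ and $1$ on $13132323$, so including it destroys the square. The full family $\G_3$ has three nodes, three edges, three paths with three different colors, and three paths of the form $k,i,j,k$. This gives $30$ rooted trees, or ten bits per label.

\section{Complexes without short cycles}\label{sec:complex}

For a hereditary family $\T$, let $\Delta_\T$ be the simplicial complex whose facets are
\[
\{(j,h(j)):j\in[d]\},\qquad h\in\cH_\T.
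\]
We call $j$ the \emph{type} of the vertex $(j,y)$, and we identify each facet with its hypothesis. Adjacent vertices have different types. By Lemma~\ref{lem:group}(c), left multiplication acts on $\Delta_\T$ by automorphisms that preserve types. This action is transitive on facets.

Deleting all letters $i$ from a word leaves the bit of a tree unchanged if the tree avoids $i$, and sets it to zero otherwise. Deletion therefore defines a map $\pi_i:\cH_\T\to\cH_\T$.

\begin{lemma}\label{lem:adjacent}
Let $\T$ be hereditary.
\begin{enumerate}[label=(\alph*)]
\item If $h\in\cH_\T$ has $h(i)=0$ for all $i\in I$, then $h=h_w$ for a word $w$ with no letter in $I$.
\item A vertex $(j,y)$ is equal or adjacent to $(i,0)$ if and only if $y$ vanishes on all trees containing the color $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vanish}, $h(i)=0$ implies $\pi_i(h)=h$. Deleting the letters of $I$ one at a time proves (a).

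For $j=i$, part (b) holds because every tree in $\cR_i$ contains the color $i$. Let $j\ne i$. The forward implication is Lemma~\ref{lem:vanish}. For the converse, choose $h$ with $h(j)=y$. Then $\pi_i(h)$ has label $y$ at $j$ and label $0$ at $i$.
\end{proof}

\begin{lemma}\label{lem:manifold}
For every hereditary $\T$, the complex $\Delta_\T$ is an orientable flag pseudomanifold of dimension $d-1$.
\end{lemma}

\begin{proof}
We show by induction on its size that every clique is a face. Remove one vertex $(j,y)$ from a clique. The remaining vertices lie in a facet by induction. After a translation, they are the vertices $(i,0)$ for $i$ in some set $I$ not containing $j$. By Lemma~\ref{lem:adjacent}(b), the translated label $y$ vanishes on all trees containing a color from $I$. Choose $h$ with $h(j)=y$ and apply $\pi_i$ for every $i\in I$. The resulting facet contains the whole clique.

Let $s_j$ be the hypothesis of the one-letter word $j$. If a hypothesis has label zero at every point other than $j$, then by Lemma~\ref{lem:adjacent}(a) it is represented by a power of the letter $j$. It is thus $h_\varnothing$ or $s_j$. By translation, every face of codimension one lies in exactly two facets, of the form $h$ and $hs_j$. The $s_j$ generate the group, so the facets are connected through these faces.

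The parity of the length of $w$ is the sum of the one-node bits of $h_w$. It is therefore a function of the hypothesis, and it differs between $h$ and $hs_j$. Order the vertices of each facet by type, and give the facet the sign of this parity. The signed sum of all facets has zero boundary, so the complex is orientable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Let $\T$ consist of the colored trees in which every subtree with $m$ colors has at most $L^{m-1}$ nodes, for every $m$. This family is hereditary. There are at most $4^{s-1}d^s$ rooted colored trees with $s$ nodes. Summing over $s\le L^{d-1}$ gives
\[
\sum_{j}|\cR_j|\le(4d)^{L^{d-1}}.
\]
The number of vertices of $\Delta_\T$ is at most $\sum_j2^{|\cR_j|}\le2^{\sum_j|\cR_j|}$, as required. In view of Lemma~\ref{lem:manifold}, it remains to exclude short induced cycles.

Suppose that $x_1,\dots,x_k$ is an induced cycle with $4\le k\le L$. Take indices modulo $k$, and let $i_t$ be the type of $x_t$. Choose a facet $g_t$ containing $x_t$ and $x_{t+1}$, and set $a_t:=g_{t-1}^{-1}g_t$. Then
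\begin{equation}\label{eq:loop}
a_1a_2\cdots a_k=h_\varnothing.
\end{equation}
We will find a tree in $\T$ whose bit on this product is $1$.

\medskip
\noindent\emph{A tree for each vertex of the cycle.}
Translation by $g_{t-1}^{-1}$ sends $x_{t-1},x_t,x_{t+1}$ to
\[
(i_{t-1},0),\qquad(i_t,0),\qquad(i_{t+1},a_t(i_{t+1})).
\]
Since $g_t$ contains $x_t$, we have $a_t(i_t)=0$. By Lemma~\ref{lem:adjacent}(a), $a_t=h_{w_t}$ for a word $w_t$ without the letter $i_t$.

The vertices $x_{t-1}$ and $x_{t+1}$ are neither equal nor adjacent. By Lemma~\ref{lem:adjacent}(b), there is a rooted tree $(T_t,v_t)$, with $T_t\in\T$, and a node $u_t$ of $T_t$, such that
\[
c(v_t)=i_{t+1},\qquad c(u_t)=i_{t-1},\qquad N_{w_t}(T_t,v_t)=1.
\]
The nodes $u_t$ and $v_t$ may coincide. Choose such a tree with as few nodes as possible. Since it occurs in $w_t$, the tree $T_t$ avoids $i_t$.

\medskip
\noindent\emph{Joining the trees.}
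Form $T$ from disjoint copies of $T_1,\dots,T_k$ by adding the edges $v_tu_{t+1}$ for $1\le t<k$. The ends of such an edge have the different colors $i_{t+1}$ and $i_t$, so $T$ is a colored tree. Root it at $v_k$. Inside each $T_t$ the parent relation is then that of $(T_t,v_t)$, and for $t<k$ the parent of $v_t$ is $u_{t+1}$.

We claim that $T\in\T$. Let $S$ be a subtree with $m$ colors. If it lies in one $T_t$, it has at most $L^{m-1}$ nodes. Otherwise, each nonempty $S\cap T_t$ is a subtree of $T_t$ that is attached within $S$ to $v_{t-1}$ or to $u_{t+1}$. Both of these nodes have the color $i_t$, which $T_t$ avoids. So $S\cap T_t$ has at most $m-1$ colors and at most $L^{m-2}$ nodes. There are at most $L$ such pieces, which proves the claim.

\medskip
\noindent\emph{Counting occurrences.}
Consider an occurrence of $(T,v_k)$ in the concatenation $w_1\cdots w_k$. For a node $z$, let $b(z)$ be the index of the word into which $z$ is sent. The parent relation gives
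\[
1\le b(u_1)\le b(v_1)\le b(u_2)\le\dots\le b(u_k)\le b(v_k)\le k.
\]
The color of $u_{t+1}$ is missing from $w_t$, so $b(u_{t+1})\ne t$. Forward induction gives $b(u_t)\ge t$ for all $t$. The color of $v_t$ is missing from $w_{t+1}$, so $b(v_t)\ne t+1$. Backward induction gives $b(v_t)\le t$ for all $t$. Hence $b(u_t)=b(v_t)=t$.

An occurrence of $(T,v_k)$ therefore amounts to choosing, independently for each $t$, an occurrence of $(T_t,v_t)$ in $w_1\cdots w_t$ that sends $u_t$ and $v_t$ into $w_t$. The order conditions on the added edges then hold automatically. As in the proof of~\eqref{eq:concat}, the number of choices for $t$ is, modulo $2$,
\[
\sum_{S\ni u_t,v_t}N_{w_t}(S,v_t)\prod_{(C,u)\in\mathcal C(T_t,S)}N_{w_1\cdots w_{t-1}}(C,u),
\]
where $S$ ranges over the subtrees of $T_t$ containing $u_t$ and $v_t$. By the minimality of $T_t$, every term with $S\ne T_t$ is zero. The remaining term is $1$. Thus $N_{w_1\cdots w_k}(T,v_k)=1$, contradicting~\eqref{eq:loop}.
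\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algebra}]
For fixed $L$, let $d$ be the largest integer with $2^{(4d)^{L^{d-1}}}\le n$. Taking logarithms three times gives
\[
d\ge(1-o(1))\frac{\log\log\log n}{\log L}.
\]
Let $\Delta$ be the complex of Theorem~\ref{thm:complex}. Being an orientable pseudomanifold, it has nonzero cohomology in its top degree $d-1$, over $\mathbb Z$ and over every field.

(a) Take $L=4$. The right-angled Coxeter group of $\Delta$ has one involution for each vertex, with two of them commuting when the vertices are adjacent. We use two standard facts~\cite{Dav08}. This group is word hyperbolic if and only if $\Delta$ has no induced $4$-cycle. Its virtual cohomological dimension is the largest $i$ such that $\widetilde H^{i-1}(\Delta\setminus\sigma;\mathbb Z)\ne0$ for some face $\sigma$, possibly empty. Our group is therefore hyperbolic and has dimension $d$.

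(b) Take $L=p+2$. The Stanley--Reisner ideal of the flag complex $\Delta$ is generated by the products of pairs of distinct nonadjacent vertices. Its syzygies are linear for the first $p-1$ steps if and only if $\Delta$ has no induced cycle of length $4,\dots,p+2$~\cite{EGHP05}. By Hochster's formula~\cite{Hoc77}, the regularity of the quotient ring is the largest $i$ such that some induced subcomplex has nonzero reduced cohomology in degree $i-1$. For $\Delta$ this is $d$.
\end{proof}

\end{document}
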